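# The Exact Speed Limit of Adaptive Control for Unknown Fully Actuated Linear Time-Varying Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stability certificates for unknown linear time-varying (LTV) systems require the plant to vary sufficiently slowly. We determine exactly how slowly for the fully actuated system $x_{t+1}=A_tx_t+u_t+w_t$ in $\mathbb R^n$, when the only prior knowledge consists of bounds on $\|A_0\|$, on the noise, and on the drift $\|A_t-A_{t-1}\|\le\delta$. Some causal controller guarantees practical exponential stability in the worst case if and only if $n\delta<1$. Without noise, the optimal worst-case rate is exactly $n\delta$. It is attained by one preconditioned policy gradient step per sample, with no probing signal and no initial stabilizing gain. The converse is a volume argument that covers every controller. If in addition $\|A_t\|\le a_m$, with $n\ge2$ and $a_m\ge2$, the critical drift lies between $1/n$ and $1/(n-1)+1/(a_m-1)$. For piecewise-constant $A_t$ with dwell time $\tau$ and unknown switching instants, the reciprocal of the critical jump size is within one of $n/\tau$. For an arbitrary known profile of Frobenius-norm variation bounds, we compute the noise-free minimax terminal state norm exactly at every horizon.

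**Keywords:** Adaptive control; linear time-varying systems; fundamental limits; data-driven control.

## 1. Introduction

Data-driven control increasingly addresses plants that change during operation. The basic model is a linear time-varying (LTV) system whose matrices are unknown and move by at most $\delta$ per step. Its data become outdated, so the controller must keep learning while it regulates.

Many methods are known to succeed when the variation is small. Classical results concern adaptive controllers with recursive estimators [2, 3, 4]. Recent ones use convex body chasing [5] or the certainty-equivalence linear quadratic regulator (LQR) [6]. Zhao and Dörfler [1] propose policy gradient adaptive control (PGAC), which takes one gradient step per sample. They prove practical stability for slowly varying and for piecewise-constant systems. Their certificates need an initial stabilizing gain, persistently exciting closed-loop data, and a variation below a system-dependent constant.

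All these conditions are only sufficient. They leave open how fast a plant may vary before every controller fails. They also leave open whether a single gradient step gives up any of this margin, and whether probing can enlarge it. An answer requires optimizing over all controllers, including those that deliberately perturb the state in order to learn.

Exact results of this kind are rare. Xie and Guo [7] found the critical Lipschitz constant $3/2+\sqrt2$ for scalar systems with an unknown nonlinearity. Sharp conditions are known for a scalar stochastic parameter model [8] and for finite-state jump linear systems [9]. Minimax adaptive control problems have recently been solved for time-invariant scalar [10] and single-input [11] classes. Chen and Hazan [12] showed that an unknown time-invariant system can force a transient exponential in its dimension. To our knowledge, no exact critical drift has been published for a multivariable system.

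This paper finds it for fully actuated systems, the class of both LTV examples in [1]. All guarantees are worst-case. The contributions are the following.

- For slowly varying systems with no uniform bound on $A_t$, practical exponential stability is achievable if and only if $n\delta<1$. The optimal noise-free rate is $n\delta$. A gradient update costing $O(n^2)$ operations attains it without probing (Theorem 1).
- A large uniform bound on $A_t$ changes the limit little when $n$ is large. In that bounded class, $n\delta<1$ remains sufficient with an unknown input matrix of full row rank that drifts slowly enough (Theorem 2).
- For piecewise-constant systems with unknown switching instants, the critical jump size $\delta^*$ satisfies $|1/\delta^*-n/\tau|\le1$ (Theorem 3).
- For known variation bounds in the Frobenius norm and no noise, we solve the finite-horizon minimax problem for the terminal state exactly (Theorem 4).

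Section 2 collects preliminaries and Section 3 states the problems. Section 4 presents the controller and the results, Section 5 gives examples, and Section 6 concludes. The proofs are in the Appendix.

## 2. Preliminaries

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $e_i$ for the coordinate vectors. The window of the last $n$ instants is
$$\mathcal W_t:=\{s\ge0:\ t-n<s\le t\}.$$
Sums and products over $t<T$ start at $t=0$.

### 2.1 The Kalman filter as a deterministic tracker

Consider data $y_t=\bar A_tv_t+\epsilon_t$, where $v_t\in\mathbb R^n$ are unit vectors and $\bar A_t$ are unknown matrices with $n$ columns. Let $\bar\Delta_0:=\bar A_0$ and $\bar\Delta_t:=\bar A_t-\bar A_{t-1}$. Given weights $q_t>0$ and $\mu\ge0$, the Kalman parameter tracker [13] starts from $\hat A_0=0$ and $\Pi_0=q_0I$, and computes
$$
\begin{aligned}
\xi_t&=y_t-\hat A_tv_t, & \hat A_{t+1}&=\hat A_t+\xi_tv_t^\top\Pi_t/p_t,\\
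p_t&=v_t^\top\Pi_tv_t+\mu, & \Pi_{t+1}&=\Pi_t-\Pi_tv_tv_t^\top\Pi_t/p_t+q_{t+1}I .
\end{aligned}\tag{1}
$$
If $\mu=0$, we require $\epsilon_t=0$ and read $0/0$ as $0$. The next two lemmas need no excitation condition.

**Lemma 1.** *For every $T\ge1$,*
$$
\sum_{t<T}\frac{\|\xi_t\|^2}{p_t}\le\sum_{t<T}\Big(\frac{\|\bar\Delta_t\|_F^2}{q_t}+\frac{\|\epsilon_t\|^2}{\mu}\Big),\qquad \sum_{t<T}p_t\le\sum_{t<T}(nq_t+2\mu).\tag{2}
$$
*In particular, if $\|\bar\Delta_t\|\le q_t$ and $\|\epsilon_t\|\le\sqrt2\mu$ for all $t<T$, then*
$$\sum_{t<T}\|\xi_t\|\le\sum_{t<T}(nq_t+2\mu).\tag{3}$$

The first inequality in (2) is the classical deterministic energy bound of the Kalman filter [14].

**Lemma 2.** *If $\mu=0$, then $\prod_{t<T}p_t\le\prod_{t<T}\sum_{s\in\mathcal W_t}q_s$. Equality holds when $v_t$ cycles through an orthonormal basis.*

### 2.2 Volumes

For $Z=[z_1,\dots,z_k]$, let $\operatorname{vol}Z:=\det(Z^\top Z)^{1/2}$. The empty family has volume one. Gram–Schmidt orthogonalization gives
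$$\operatorname{vol}Z=\prod_{i=1}^k\operatorname{dist}\big(z_i,\operatorname{span}(z_1,\dots,z_{i-1})\big).\tag{4}$$
Hence adding a column multiplies the volume by at most the norm of that column. For $Y$ and $Z$ of equal size, the Cauchy–Binet formula and the Cauchy–Schwarz inequality give
$$|\det(Y^\top Z)|\le\operatorname{vol}Y\cdot\operatorname{vol}Z.\tag{5}$$

## 3. Problem formulations

### 3.1 Slowly time-varying systems

Consider
$$x_{t+1}=A_tx_t+u_t+w_t,\qquad x_t,u_t,w_t\in\mathbb R^n,\tag{6}$$
where the sequence $\{A_t\}$, called the plant, is unknown. A known input matrix of full row rank reduces to this form. Let $\Delta_0:=A_0$ and $\Delta_t:=A_t-A_{t-1}$.

**Assumption 1 (Initial uncertainty and noise).** $\|A_0\|\le a$ and $\|w_t\|\le w_m$ for known $a,w_m>0$.

**Assumption 2 (Drift).** $\|\Delta_t\|\le\delta$ for all $t\ge1$, with known $\delta>0$.

A *controller* is any sequence of maps $u_t=\pi_t(x_0,\dots,x_t)$. There is no restriction on memory, regularity or computation. We use the stability notion of [1], with constants uniform over the class.

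**Definition 1 (Practical exponential stability).** A controller achieves practical exponential stability (PES) on a class of plants if there are $c>0$, $\rho\in(0,1)$ and $r\ge0$ such that
$$\|x_t\|\le c\rho^{t-s}\|x_s\|+r\qquad\text{for all }t\ge s\ge0,$$
for every plant in the class, every admissible noise, and every $x_0$.

**Problem 1.** Find all $\delta$ for which PES is achievable under Assumptions 1 and 2, and the best rate $\rho$.

### 3.2 Piecewise-constant systems and variation profiles

**Assumption 3 (Jumps and dwell time).** The matrix $A_t$ is constant on each interval $T_i\le t<T_{i+1}$. The instants $0=T_0<T_1<\cdots$ are unknown and satisfy $T_{i+1}-T_i\ge\tau$. Each jump has norm at most $\delta$. The integer $\tau\ge1$ and the bound $\delta>0$ are known.

**Assumption 4 (Variation profile).** $\|\Delta_t\|_F\le\delta_t$ for known numbers $\delta_0,\delta_1,\ldots\ge0$.

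**Problem 2.** Under Assumptions 1 and 3, locate the supremum $\delta^*\in(0,\infty]$ of the jump sizes for which PES is achievable. Under Assumption 4, with $w_t\equiv0$ and a fixed $x_0\ne0$, compute
$$J_T:=\inf_{\pi}\sup_{\{A_t\}}\frac{\|x_T\|}{\|x_0\|}.$$

## 4. Optimal adaptive control of fully actuated LTV systems

### 4.1 A preconditioned policy gradient method

**Algorithm 1.** Choose weights $q_t>0$ and set $K_0=0$, $\Pi_0=q_0I$. For $t=0,1,\dots$:

1. Apply $u_t=K_tx_t$ and observe $x_{t+1}$.
2. If $x_t\ne0$, update
$$K_{t+1}=K_t-x_{t+1}x_t^\top\frac{\Pi_t}{x_t^\top\Pi_tx_t},\qquad \Pi_{t+1}=\Pi_t-\frac{\Pi_tx_tx_t^\top\Pi_t}{x_t^\top\Pi_tx_t}+q_{t+1}I .$$
Otherwise, keep both matrices unchanged.

Without noise, $x_{t+1}x_t^\top$ is the gradient at $K_t$ of the one-step cost $\frac12\|(A_t+K)x_t\|^2$. Like PGAC, Algorithm 1 therefore takes one gradient step per sample. It differs in using the one-step cost instead of the infinite-horizon LQR cost, and in using a matrix stepsize. This stepsize grows in directions that the state has not visited recently.

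The algorithm is also the certainty-equivalence controller for the filter (1), with $\mu=0$, $K_t=-\hat A_t$, $v_t=x_t/\|x_t\|$ and $y_t=(x_{t+1}-u_t)/\|x_t\|$. In particular,
$$\|x_{t+1}\|=\|\xi_t\|\,\|x_t\|.\tag{7}$$
The recursion is classical. The new point is its exact worst-case optimality.

### 4.2 Certificates and limits for slowly time-varying systems

**Theorem 1.** *Consider (6) under Assumptions 1 and 2, for any $n\ge1$.*

*(i) Let $w_t\equiv0$. Algorithm 1 with $q_0=a^2/\delta^2$ and $q_t=1$ for $t\ge1$ ensures, for every plant and every $T$,*
$$\|x_T\|\le\max\{1,a/\delta\}^n\,(n\delta)^T\,\|x_0\|.$$

*(ii) Let $w_t\equiv0$. For every controller and every $x_0$, there is a plant such that, for every $T$,*
$$\|x_T\|\ge\min\{1,a/(n\delta)\}^n\,(n\delta)^T\,\|x_0\|.$$

*(iii) PES is achievable if and only if $n\delta<1$. In that case, every rate $\rho\in(n\delta,1)$ is achievable with $r$ proportional to $w_m$, and no rate below $n\delta$ is achievable.*

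Three remarks are in order.

First, the limit does not depend on $a$ or $w_m$. One sample reveals $A_t$ in one direction, so some direction has always gone unobserved for $n$ steps. The uncertainty accumulated there is $n\delta$. The theorem shows that this count is exact, although the controller is free to steer the state in any direction.

Second, part (ii) covers every probing strategy, while part (i) uses none. Thus probing does not improve the worst-case rate, and neither does solving an optimization problem at each step. The controller for part (iii) probes periodically, only to keep the error bounded in directions that noise might excite later.

Third, the optimal rate needs no tuning. With $q_t\equiv1$, the bounds (2) and (7) and the inequality of arithmetic and geometric means (AM–GM) give, for every noise-free plant,
$$\|x_T\|\le\Big(\frac nT\sum_{t<T}\|\Delta_t\|_F^2\Big)^{T/2}\|x_0\|.\tag{8}$$
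This single controller attains the rate $n\delta$ for all $a$ and $\delta$.

The setting of [1] also includes a uniform bound on the dynamics and an unknown input matrix. The next result addresses both.

**Theorem 2.** *Let Assumptions 1 and 2 hold with $a=a_m$, and let $\|A_t\|\le a_m$ for all $t$.*

*(i) If $n\delta<1$, then PES is achieved by a controller that uses no probing signal and does not know $w_m$.*

*(ii) Replace $u_t$ in (6) by $B_tu_t$, where $B_t\in\mathbb R^{n\times m}$ is unknown and $b^2I\preceq B_tB_t^\top\preceq b_m^2I$ for known $b,b_m>0$. If $n\delta<1$, there is $\beta>0$, depending only on $(n,m,\delta,a_m,b_m/b)$, such that PES is achievable on the class with $\|B_t-B_{t-1}\|\le\beta b$.*

*(iii) If $n\ge2$, $a_m\ge2$ and $\delta\ge\frac1{n-1}+\frac1{a_m-1}$, then no controller achieves PES for (6).*

The critical drift of the bounded class is therefore $(1+o(1))/n$ as $n\to\infty$ and $a_m/n\to\infty$.

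### 4.3 Certificates and limits for piecewise-constant systems and variation profiles

**Theorem 3.** *Consider (6) under Assumptions 1 and 3. PES is achievable if $(n/\tau+1/\sqrt2)\,\delta<1$, and it is not achievable if $\lfloor(n-1)/\tau\rfloor\,\delta\ge1$. Consequently,*
$$\frac n\tau-1\le\frac1{\delta^*}\le\frac n\tau+\frac1{\sqrt2}.$$

For $\tau\ll n$, drift and switching thus obey the same law to leading order: the total variation over $n$ steps must be less than one. The controller does not need to detect the switches.

When the variation profile is known and measured in the Frobenius norm, the transient can be determined exactly as well.

**Theorem 4.** *Consider (6) with $w_t\equiv0$ under Assumption 4. For every $T\ge1$,*
$$J_T=\max\Big\{\prod_{t<T}\sum_{s\in\mathcal W_t}\alpha_{s,t}\ :\ \alpha_{s,t}\ge0,\ \ \sum_t\alpha_{s,t}^2\le\delta_s^2\ \text{ for each }s\Big\},\tag{9}$$
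*where the variables are indexed by $t<T$ and $s\in\mathcal W_t$. Suppose all $\delta_s$ are positive, let $\alpha$ be a maximizer, and put $b_t=\sum_{s\in\mathcal W_t}\alpha_{s,t}$. Then Algorithm 1 with $q_s=\alpha_{s,s}b_s$ is minimax optimal.*

After taking logarithms, (9) is a concave maximization. It says that each change of the plant is spent over the next $n$ steps, and that changes spent at the same step add linearly.

### 4.4 Discussions

*Other norms.* Suppose the drift bound $\delta$ is in the Schatten $p$-norm, with $2\le p\le\infty$. Then the optimal noise-free rate is exactly $n^{1-1/p}\delta$. The upper bound follows from (8) and $\|\Delta_t\|_F\le n^{1/2-1/p}\delta$. The lower bound is Theorem 1(ii) with drift $n^{-1/p}\delta$.

The noise-free rate $n\delta$ is also achievable when the drift is measured in the matrix norm induced by any known vector norm $|\cdot|$. By John's theorem [16], there are coordinates in which $\|x\|\le|x|$ and $I=\sum_ic_iz_iz_i^\top$, with $|z_i|=1$, $c_i>0$ and $\sum_ic_i=n$. In these coordinates, $\|\Delta_t\|_F^2=\sum_ic_i\|\Delta_tz_i\|^2\le n\delta^2$, and (8) applies.

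*Underactuated systems.* Consider $x_{t+1}=Fx_t+B(u_t+\Theta_tx_t)$, where $F$ and $B$ are known, $B$ has full column rank $m$, and $\|\Theta_t-\Theta_{t-1}\|\le\delta$. Cancelling the estimate of $\Theta_tx_t$ from (1), with $q_t\equiv1$ and $\mu=0$, gives $\|x_{t+1}\|\le(\|F\|+\|B\|\|\xi_t\|)\|x_t\|$. By (2), the rate is at most $\|F\|+\|B\|\sqrt{nm}\,\delta$. We do not claim that this bound is sharp.

*Scope of the converses.* A controller with random probing is covered once its random seed is fixed, but the destabilizing plant may depend on that seed. Almost-sure guarantees against plants independent of the seed are a weaker requirement, which is not treated here.

## 5. Case studies

The following examples are evaluated in closed form.

### 5.1 A continuously time-varying system

The first example in [1] has $n=3$ and $A_t=A+\alpha\sin(2\pi t/200)\operatorname{diag}(1,0.6,0.3)$, with $\alpha=0.3$. Its drift is at most $2\alpha\sin(\pi/200)$, so $n\delta<0.029$. The amplitude can be raised to $\alpha=10$, where $n\delta<0.95$, and Theorem 2(i) still gives PES without probing.

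### 5.2 Why probing does not help in the plane

Let $n=2$. Denote by $\phi_t$ the angle between $x_{t-1}$ and $x_t$, and let $h_t=\|x_t\|\sin\phi_t$. For $t\ge2$, the plant constructed in Appendix B yields
$$h_{t+1}\ge\delta\Big(\sin\phi_t+\frac1{\sin\phi_t}\Big)h_t\ge2\delta h_t.$$
The first term comes from the older change $\Delta_{t-1}$, and the second from the newer change $\Delta_t$. By aligning consecutive states, the controller weakens the first but strengthens the second by the reciprocal factor.

### 5.3 A time-invariant system

Take $\delta_t=0$ for $t\ge1$ in Theorem 4. Then $J_T=(\delta_0/\sqrt T)^T$ for $T\le n$, and $J_T=0$ for $T>n$. This is an exact counterpart, for the Frobenius ball, of the exponential transient in [12].

## 6. Conclusions

For fully actuated LTV systems with a bound on the drift but no uniform bound on the dynamics, worst-case adaptive stabilization is possible exactly when $n\delta<1$. One preconditioned gradient step per sample attains the optimal noise-free rate. The exact limits for a fixed bound $a_m$, for underactuated systems, and for almost-sure guarantees remain open.

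## Appendix A. Proofs of Lemmas 1 and 2

**Proof of Lemma 1.** Partition the columns of the identity matrix of size $nT+T$ into $n$-column blocks $E_0,\dots,E_{T-1}$ and single columns $f_0,\dots,f_{T-1}$. Define
$$D=\sum_{t<T}\big(\bar\Delta_tE_t^\top/\sqrt{q_t}+\epsilon_tf_t^\top/\sqrt\mu\big).$$
Starting from $F_0=\sqrt{q_0}E_0$, let
$$\varphi_t=F_tv_t+\sqrt\mu f_t,\qquad F_{t+1}=(I-\varphi_t\varphi_t^\top/p_t)F_t+\sqrt{q_{t+1}}E_{t+1}.$$
We claim that $F_t^\top F_t=\Pi_t$, that $DF_t=\bar A_t-\hat A_t$, and that the columns of $F_t$ are orthogonal to $\varphi_0,\dots,\varphi_{t-1}$. This holds at $t=0$.

Suppose it holds at $t$. The vector $f_t$ is orthogonal to the columns of $F_t$ and to the earlier $\varphi_s$. Hence $\varphi_t$ is orthogonal to the earlier $\varphi_s$, and
$$\|\varphi_t\|^2=p_t,\qquad\varphi_t^\top F_t=v_t^\top\Pi_t,\qquad D\varphi_t=\xi_t.$$
Substituting these identities in the definition of $F_{t+1}$ and comparing with (1) gives the claim at $t+1$.

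Thus the vectors $\varphi_t/\sqrt{p_t}$ are orthonormal. Bessel's inequality gives $\sum_t\|\xi_t\|^2/p_t\le\|D\|_F^2$, which is the first bound in (2).

Next, let $\Pi_t^+:=\Pi_t-\Pi_tv_tv_t^\top\Pi_t/p_t\succeq0$. Taking traces in (1) gives
$$0\le\operatorname{tr}\Pi_{T-1}^+=\sum_{t<T}\big(nq_t-\|\Pi_tv_t\|^2/p_t\big).$$
Since $\|\Pi_tv_t\|^2/p_t\ge(p_t-\mu)^2/p_t\ge p_t-2\mu$, the second bound follows.

Under the additional hypotheses, both right-hand sides in (2) are at most $\sum_t(nq_t+2\mu)$. The Cauchy–Schwarz inequality gives (3). ∎

**Proof of Lemma 2.** For $\mu=0$, the kernel of $\Pi_t^+$ is spanned by $v_t$. Denote its eigenvalues by $0=\lambda_{t,0}<\lambda_{t,1}\le\dots\le\lambda_{t,n-1}$. The Schur complement formula, in an orthonormal basis containing $v_t$, gives $\det\Pi_t=p_t\prod_{i\ge1}\lambda_{t,i}$.

For $t\ge1$, the eigenvalues of $\Pi_t$ are $\lambda_{t-1,i}+q_t$, with $0\le i<n$. Therefore
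$$\prod_{t<T}p_t=\frac{q_0^n}{\prod_{i\ge1}\lambda_{T-1,i}}\ \prod_{t=1}^{T-1}\Big(q_t\prod_{i\ge1}\Big(1+\frac{q_t}{\lambda_{t-1,i}}\Big)\Big).$$
This expression decreases in every $\lambda_{t,i}$ with $i\ge1$. For such $i$ we have $\lambda_{0,i}=q_0$, and rank-one interlacing gives
$$\lambda_{t,i}\ge\lambda_{t-1,i-1}+q_t.$$

When $v_t$ cycles through an orthonormal basis, it is a top eigenvector of $\Pi_t$, with eigenvalue $p_t=\sum_{s\in\mathcal W_t}q_s$. All the interlacing inequalities are then equalities. This choice minimizes every $\lambda_{t,i}$ simultaneously, so it maximizes the product. ∎

## Appendix B. Proof of Theorem 1

### B.1 The upper bound

If the state reaches zero, it stays there. Otherwise, (2) gives $\sum_{t<T}\|\xi_t\|^2/p_t\le n\delta^2T$. Lemma 2 gives $\prod_{t<T}p_t\le n^T\max\{1,q_0\}^n$. By (7) and AM–GM,
$$\frac{\|x_T\|^2}{\|x_0\|^2}=\prod_{t<T}\frac{\|\xi_t\|^2}{p_t}\cdot\prod_{t<T}p_t\le(n\delta^2)^T\,n^T\max\{1,a/\delta\}^{2n}.$$
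This proves (i).

### B.2 Construction of the worst-case plant

We fix the action of each change of the plant on a direction only when the state first explores that direction. Such deferred choices are the resisting-oracle idea of [15], used for time-invariant control in [12]. Here several partly specified changes overlap in time, and each must keep its spectral norm within the bound.

The construction is stated with parameters so that it can be reused:

- integers $k\ge1$ and $k'\in\{k-1,k\}$, with $k'\le n-1$;
- sizes $\omega_s\ge0$ for $s>-k$, with at least one positive size among any $k$ consecutive ones;
- a leakage factor $\sigma\in[0,1]$.

Fix a controller and $x_0\ne0$. Choose fictitious states $x_{1-k},\dots,x_{-1}$ so that $x_{1-k},\dots,x_0$ are orthogonal and have equal norms. Set $\nu_t=x_t/\|x_0\|$ for $t\le0$, and $S_0=0$. Throughout, let $h_t:=\nu_t^\top x_t$.

At time $t\ge0$, the controller supplies $u_t$, and we proceed as follows.

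1. Put $c_t=u_t+S_tx_t$. Choose a unit vector $\nu_{t+1}$ orthogonal to the last $k'$ states $x_{t-k'+1},\dots,x_t$, with $\nu_{t+1}^\top c_t\ge0$.
2. For each $s$ with $t-k<s\le t$, let $g_{s,t}$ be the last unit vector in the Gram–Schmidt orthogonalization of $x_s,\dots,x_t$. Let $o_{s,t}$ be the last one for $\nu_{s+1},\dots,\nu_{t+1}$. The corresponding distances in (4) are $d_{s,t}=g_{s,t}^\top x_t$ and $d'_{s,t}=o_{s,t}^\top\nu_{t+1}$.
3. Put
$$G_t=\sum_{s=t-k+1}^t\omega_so_{s,t}g_{s,t}^\top,\qquad x_{t+1}=c_t+G_tx_t,\qquad S_{t+1}=(1-\sigma)(S_t+G_t).$$

These steps give
$$h_{t+1}\ge\sum_{s=t-k+1}^t\omega_sd_{s,t}d'_{s,t}.\tag{10}$$

*The construction is well defined.* Suppose $h_i>0$ for all $i\le t$. On any set of at most $k'+1$ consecutive indices up to $t$, the matrix $[\nu_i^\top x_j]$ is triangular with diagonal entries $h_i$. Hence $x_s,\dots,x_t$ are linearly independent. So are $\nu_{s+1},\dots,\nu_{t+1}$, as one sees by pairing a linear relation successively with $x_{s+1},\dots,x_t$. All distances in step 2 are therefore positive, and (10) gives $h_{t+1}>0$.

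For a set $I$ of consecutive indices, let $X(I)$ and $V(I)$ be the volumes of $(x_t)_{t\in I}$ and $(\nu_t)_{t\in I}$. Triangularity and (5) give
$$X(I)\,V(I)\ge\prod_{t\in I}h_t\qquad\text{if }|I|\le k'+1.\tag{11}$$

**Lemma 3.** *The constructed states are the noise-free closed-loop trajectory of a plant satisfying*
$$\|A_t-S_t\|\le\sum_{s=t-k+1}^t\omega_s,\qquad\|A_{t+1}-A_t\|\le\omega_{t+1}+\sigma\|S_t+G_t\|.$$

*Proof.* Once the whole sequence has been constructed, define
$$A_t=S_t+\sum_{s=t-k+1}^t\omega_s\sum_{i=t}^{s+k-1}o_{s,i}g_{s,i}^\top.\tag{12}$$
For $s\le t<i$, the vector $g_{s,i}$ is orthogonal to $x_t$. Hence $A_tx_t=(S_t+G_t)x_t$, and so $x_{t+1}=A_tx_t+u_t$.

For fixed $s$, both families $(o_{s,i})_i$ and $(g_{s,i})_i$ are orthonormal. Each inner sum in (12) therefore has norm at most one, which gives the first bound. The second follows from
$$A_{t+1}-A_t=\omega_{t+1}\sum_{i=t+1}^{t+k}o_{t+1,i}g_{t+1,i}^\top-\sigma(S_t+G_t).\qquad∎$$

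### B.3 The volume argument

Define $\gamma_{s,t}:=d_{s,t}d'_{s,t}/h_t$. We use the same definitions for $-k<s\le t<0$, where they give $\gamma_{s,t}=1$. The controller can make individual ratios small. The next proof shows that it cannot gain from doing so.

**Lemma 4.** *Let $k'=k-1$, $\omega>0$ and $\theta\in(0,1]$. Take $\omega_s=\theta\omega$ for $s\le0$ and $\omega_s=\omega$ for $s\ge1$. Then $\|x_T\|\ge\theta^k(k\omega)^T\|x_0\|$ for all $T\ge1$.*

*Proof.* Divide (10) by $h_t$, apply AM–GM to its $k$ terms, and multiply over $t<T$. The factor $\theta$ occurs only when $t<k$, so
$$\frac{h_T}{h_0}\ge\theta^k(k\omega)^TP^{1/k},\qquad P:=\prod_{t<T}\ \prod_{s=t-k+1}^t\gamma_{s,t}.\tag{13}$$

We regroup $P$ by $s$, inserting the factors $\gamma_{s,t}=1$ with $t<0$. For $1-k\le s\le T$, let
$$I_s=\{s,\dots,\min(s+k-1,T)\},\qquad I_s^-=I_s\setminus\{T\}.$$
For $s<T$, formula (4) gives
$$\prod_{t\in I_s^-}d_{s,t}=X(I_s^-),\qquad\prod_{t\in I_s^-}d'_{s,t}=V(I_{s+1}).$$
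Since $V(I_{1-k})=1$ and $I_T^-$ is empty, shifting the index of $V$ yields
$$P=\prod_{s=1-k}^{T}\frac{X(I_s^-)\,V(I_s)}{\prod_{t\in I_s^-}h_t}.$$

If $T\notin I_s$, the corresponding factor is at least one by (11). Exactly $k$ of the sets $I_s$ contain $T$. For these, $X(I_s^-)\ge X(I_s)/\|x_T\|$, so (11) bounds the factor below by $h_T/\|x_T\|$.

Thus $P^{1/k}\ge h_T/\|x_T\|$. Substitute this in (13), cancel $h_T$, and use $h_0=\|x_0\|$. ∎

Now take $k=n$, $k'=n-1$, $\sigma=0$, $\omega=\delta$ and $\theta=\min\{1,a/(n\delta)\}$. By Lemma 3, the plant satisfies Assumptions 1 and 2. Lemma 4 then proves (ii), the case $x_0=0$ being trivial.

If a controller achieves PES, part (ii) gives
$$\theta^n(n\delta)^T\|x_0\|\le c\rho^T\|x_0\|+r$$
for all $x_0$ and $T$. Letting $\|x_0\|\to\infty$ and then $T\to\infty$ shows that $n\delta\le\rho<1$. This proves the necessity statements in (iii).

### B.4 Practical stability under noise

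We allow slightly more generality for later use. Suppose each plant admits a sequence $\bar A_t$ with
$$\|\bar A_t-\bar A_{t-1}\|\le\bar\delta,\qquad\|A_t-\bar A_t\|\le\bar\epsilon,\qquad n\bar\delta+\sqrt2\,\bar\epsilon<\rho<1.\tag{14}$$
For Theorem 1, take $\bar A_t=A_t$, $\bar\delta=\delta$ and $\bar\epsilon=0$. Choose $\eta\in(0,1/2]$ such that
$$\rho_1:=n\bar\delta+\sqrt2(\bar\epsilon+2\eta)<\rho,$$
and put $R=w_m/\eta$.

Time is divided into blocks of length $L=N_0+N$. Each block has $N_0=n+1$ probing steps followed by $N$ adaptation steps. The controller stores a matrix $\tilde A$, initially zero. Let
$$a_1=3n^{3/2}\delta+1,\qquad M=\max\{a,a_1\}+L\delta.$$
We will maintain $\|A_t-\tilde A\|\le M$ at all times. This holds during the first probing steps.

*Probing steps.* Let the block start at $t_0$. For $i=1,\dots,n$, at time $t=t_0+i-1$, apply
$$u_t=-\tilde Ax_t+\ell_ie_i,\qquad\ell_i=2\sqrt n\,(M\|x_t\|+w_m).$$
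At time $t_0+n$, apply $u_t=-\tilde Ax_t$. Let $Z$ and $Y$ have columns $x_{t_0+i}/\ell_i$ and $(x_{t_0+i+1}-u_{t_0+i})/\ell_i$, respectively.

Each column of $Z-I$ has norm at most $1/(2\sqrt n)$, so $\|Z^{-1}\|\le2$. With $t_1=t_0+n+1$, each column of $Y-A_{t_1}Z$ has norm at most $\frac32n\delta+1/(2\sqrt n)$. Hence the replacement $\tilde A:=YZ^{-1}$ gives $\|A_{t_1}-\tilde A\|\le a_1$. This matrix is used for $L$ steps, so the bound $M$ is maintained.

*Adaptation steps.* Apply $u_t=-\tilde Ax_t+u_t'$. We will use only that
$$x_{t+1}=(A_t-\tilde A)x_t+u_t'+w_t',\qquad\|w_t'\|\le w_m+\eta\|x_t\|.\tag{15}$$
Restart the filter (1) with initial weight $q_0=a_1+\bar\epsilon$, later weights $\bar\delta$, and $\mu=(\bar\epsilon+2\eta)/\sqrt2$. Feed it $v_t=x_t/\|x_t\|$ and $y_t=(x_{t+1}-u_t')/\|x_t\|$, skipping the update when $x_t=0$. Let $-u_t'$ be the projection of $\hat A_tx_t$ onto the ball of radius $(M+1)\|x_t\|$ centered at the origin.

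Suppose $\|x_t\|\ge R$ during all $N$ steps. Then
$$y_t=(\bar A_t-\tilde A)v_t+\epsilon_t,\qquad\|\epsilon_t\|\le\sqrt2\mu,\qquad\|y_t\|\le M+1.$$
Since the projection is nonexpansive, $\|x_{t+1}\|\le\|\xi_t\|\|x_t\|$. By (3) and AM–GM, these $N$ steps multiply the state norm by at most
$$(\rho_1+nq_0/N)^N\le e^{nq_0/\rho_1}\rho_1^N.$$

*Conclusion.* Every step satisfies
$$\|x_{t+1}\|\le\Gamma\max\{\|x_t\|,R\},\qquad\Gamma=(1+2\sqrt n)(M+1).$$
The number $\Gamma$ grows only linearly in $N$, while $q_0$ and $N_0$ do not depend on $N$. We can therefore fix $N$ such that $\Gamma^{N_0}e^{nq_0/\rho_1}\rho_1^N\le\rho^L$.

Consider $t\ge s$. If the state norm is at least $R$ throughout $[s,t]$, split this interval into complete blocks and at most $2L$ other steps. This gives $\|x_t\|\le c\rho^{t-s}\|x_s\|$ with $c=(\Gamma/\rho)^{2L}$.

Otherwise, let $s'$ be the last time in $[s,t]$ with $\|x_{s'}\|<R$. Either $s'=t$, or the preceding bound applies from $s'+1$. In both cases $\|x_t\|\le c\Gamma R$. Hence PES holds with $r=c\Gamma w_m/\eta$. ∎

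## Appendix C. Proof of Theorem 2

**(i)** Use Section B.4 with $N_0=0$, $\tilde A=0$ and $a_1=M=a_m$. The adaptation steps do not involve $w_m$.

**(ii)** Rescale the input so that $b=1$, and fix $\rho=(1+n\delta)/2$. Take $\tilde A=0$, $a_1=M=a_m$ and $N_0=m$, and let $\zeta=\eta/(4\sqrt m\,(a_m+1))$.

In the $i$-th probing step, apply $u_t=\ell_ie_i$ with $\ell_i=(a_m\|x_t\|+w_m)/\zeta$. Store $x_{t+1}/\ell_i$ as the $i$-th column of $\hat B$. This column is within $\zeta$ of $B_te_i$. With $\beta=\zeta/L$, it follows that throughout the block
$$\|\hat B-B_t\|\le2\sqrt m\,\zeta\le1/2.$$
So $\hat B$ has full row rank, $\|\hat B^\dagger\|\le2$, and $\|B_t\hat B^\dagger-I\|\le\eta/(a_m+1)$.

In the adaptation steps, apply $u_t=\hat B^\dagger u_t'$. Since $\|u_t'\|\le(a_m+1)\|x_t\|$, relation (15) holds. The conclusion of Section B.4 now applies with $\Gamma=(2+b_m/\zeta)(a_m+1)$, which does not depend on $N$. This fixes $N$, and then $\beta$.

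**(iii)** Use Section B.2 with
$$k=n-1,\qquad k'=n-2,\qquad\omega_s\equiv\frac1{n-1},\qquad\sigma=\frac1{(a_m-1)^2}.$$
One spare dimension is now available, so we can choose $\nu_{t+1}$ orthogonal to $c_t$ as well. Both signs of $\nu_{t+1}$ are then admissible. Reversing the sign reverses every $o_{s,t}$, and hence $G_t$. Choose the sign for which $\operatorname{tr}(S_t^\top G_t)\le0$.

Since $\|G_t\|_F\le1$, for $t\ge1$ we have
$$\|S_t+G_t\|_F^2\le\|S_t\|_F^2+1\le(1-\sigma)\|S_{t-1}+G_{t-1}\|_F^2+1.$$
Starting from $S_0=0$, induction gives $\|S_t+G_t\|_F\le\sigma^{-1/2}=a_m-1$. Lemma 3 then yields
$$\|A_t\|\le a_m,\qquad\|A_{t+1}-A_t\|\le\frac1{n-1}+\frac1{a_m-1}\le\delta.$$
Lemma 4 with $\theta=1$ gives $\|x_T\|\ge\|x_0\|$ for all $T$. This contradicts PES when $\|x_0\|>r$. ∎

## Appendix D. Proof of Theorem 3

**Achievability.** Put $A_t=A_0$ for $t<0$, and define
$$\bar A_t=\frac1\tau\sum_{i=-\lfloor\tau/2\rfloor}^{\lceil\tau/2\rceil-1}A_{t+i}.$$
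Any $\tau$ consecutive increments contain at most one jump, so $\|\bar A_t-\bar A_{t-1}\|\le\delta/\tau$. At most half of the averaged matrices differ from $A_t$, each by a single jump, so $\|A_t-\bar A_t\|\le\delta/2$.

Thus (14) holds for some $\rho<1$, with $\bar\delta=\delta/\tau$ and $\bar\epsilon=\delta/2$. Assumption 2 also holds, so Section B.4 applies. The sequence $\bar A_t$ is used only in the analysis.

**Impossibility.** Let $j=\lfloor(n-1)/\tau\rfloor$ and $k=j\tau$. The hypothesis $j\delta\ge1$ implies $j\ge1$.

Choose a subspace of dimension $k+1\le n$ that contains $x_0$. Consider plants that preserve this subspace and vanish on its orthogonal complement. The complementary part of the state is then determined by the inputs, so any controller induces a controller on the subspace. We may therefore assume $n=k+1$.

Use Section B.2 with $k'=k$ and $\sigma=0$, and let $\theta=\min\{1,a/(j\delta)\}$. Set
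$$\omega_s=\begin{cases}\delta,&s\in\tau\mathbb Z,\ s>0,\\ \theta\delta,&s\in\tau\mathbb Z,\ s\le0,\\ 0,&\text{otherwise.}\end{cases}$$
Any $k$ consecutive indices contain exactly $j$ multiples of $\tau$. By Lemma 3, the plant satisfies Assumptions 1 and 3.

Fix $T\ge1$ and a multiple $s$ of $\tau$ with $-k<s<T$. Let $l=\min(s+k,T)$. By (4) and (11), and because $\|\nu_s\|=1$,
$$\prod_{t=s}^{l-1}\gamma_{s,t}=\frac{X(\{s,\dots,l-1\})\,V(\{s+1,\dots,l\})}{\prod_{t=s}^{l-1}h_t}\ge\frac{h_l}{\operatorname{dist}\big(x_l,\operatorname{span}(x_s,\dots,x_{l-1})\big)}.$$

If $l=s+k$, then $\nu_l$ is the unit normal of that span, and the right-hand side equals one. There are at most $j$ other values of $s$. For each of them, the right-hand side is at least $h_T/\|x_T\|$, a number at most one.

Applying AM–GM to the $j$ nonzero terms in (10) and multiplying over $t<T$ now gives
$$\frac{h_T}{h_0}\ge\theta^k(j\delta)^T\frac{h_T}{\|x_T\|}.$$
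Hence $\|x_T\|\ge\theta^k(j\delta)^T\|x_0\|$ for all $T$, which excludes PES as in Section B.3. The bounds on $1/\delta^*$ follow from $\lfloor(n-1)/\tau\rfloor\ge n/\tau-1$. ∎

## Appendix E. Proof of Theorem 4

Let $\Phi$ denote the right-hand side of (9). Let $\alpha$ be a maximizer and put $b_t=\sum_{s\in\mathcal W_t}\alpha_{s,t}$.

**Lower bound.** We may assume $\Phi>0$, so that every $b_t$ is positive. Run the construction of Section B.2 for $t<T$, with $k=n$, $k'=n-1$ and $\sigma=0$. Replace each vector $\omega_so_{s,t}$ by $\alpha_{s,t}\nu_{t+1}$, and omit the terms with $s<0$ or $t\ge T$. As in Lemma 3, the states are generated by the plant with
$$\Delta_s=\sum_t\alpha_{s,t}\nu_{t+1}g_{s,t}^\top.$$
Since $(g_{s,t})_t$ is orthonormal, $\|\Delta_s\|_F^2=\sum_t\alpha_{s,t}^2\le\delta_s^2$.

The unit vector $\nu_t$ is orthogonal to $x_s,\dots,x_{t-1}$, so $d_{s,t}\ge h_t$. Therefore
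$$h_{t+1}\ge\sum_{s\in\mathcal W_t}\alpha_{s,t}d_{s,t}\ge b_th_t>0.$$
This keeps the construction well defined and gives $\|x_T\|\ge h_T\ge\Phi\|x_0\|$.

**Upper bound.** First let all $\delta_s$ be positive, so that all $b_t$ are positive. The gradient of $\sum_t\log b_t$ with respect to $(\alpha_{s,t})_t$ is the positive vector $(1/b_t)_t$. First-order optimality on the ball of radius $\delta_s$ gives numbers $q_s>0$ with
$$\alpha_{s,t}=\frac{q_s}{b_t},\qquad\delta_s^2=q_s^2\sum_{t<T:\ s\in\mathcal W_t}b_t^{-2}.$$
In particular, $q_s=\alpha_{s,s}b_s$. It follows that
$$\sum_{s\in\mathcal W_t}q_s=b_t^2,\qquad\sum_{s<T}\frac{\delta_s^2}{q_s}=\sum_{t<T}b_t^{-2}\sum_{s\in\mathcal W_t}q_s=T.$$

Run Algorithm 1 with these weights. If the state reaches zero, there is nothing to prove. Otherwise, (2) and AM–GM give $\prod_{t<T}\|\xi_t\|^2/p_t\le1$, and Lemma 2 gives $\prod_{t<T}p_t\le\Phi^2$. By (7), $\|x_T\|\le\Phi\|x_0\|$.

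Finally, $J_T$ is nondecreasing in each $\delta_s$. The value $\Phi$ is continuous in $(\delta_s)$, since writing $\alpha_{s,t}=\delta_s\alpha'_{s,t}$ turns (9) into a maximum over a fixed compact set. Approximating zero bounds by positive ones completes the proof. ∎
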